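\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\price}{\mathrm{price}}

\title{The Price of Acyclicity for Stabilizing Information Agents:\\
A Classification of Sensing Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An information agent is a deductive database that senses part of a changing
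environment and periodically pushes conclusions to other agents. Dung, Hanh and
Thang showed that a finite system of such agents stabilizes if it is IO-acyclic,
and remarked that this condition is strong. We determine what it costs. We
consider finite systems that maintain the answer to a Boolean query, allow any
agent to send to any other, and measure a system by its width, the total number
of its input atoms. Fix a sensing pattern, which says which agents observe which
regions of the environment, and suppose that no agent observes every region.
Then there are exactly two possibilities.
\begin{itemize}
\item The pattern has a join tree. Every query maintained in width $s$ is
maintained by an IO-acyclic system of width $O(s^2)$, possibly with much larger
programs, and this is optimal.
\item The pattern has no join tree. Some queries are maintained in width
$O(\log k)$ by programs of size polynomial in $k$, but need width $\Omega(k)$ in
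every IO-acyclic system. The worst-case price is $2^{\Theta(s)}$.
\end{itemize}
In terms of communication complexity, the theorem of Aho, Ullman and Yannakakis
extends to a fixed pattern of overlapping inputs if and only if that pattern is
an acyclic database scheme.
\end{abstract}

\section{Introduction}

An agent who senses only part of her environment has to learn the rest from
other agents, and what she has been told may be out of date. A system of such
agents is useful if it recovers: once the environment stops changing, the agents
should settle on correct information. Dung, Hanh and Thang \cite{DHT} formalized
this requirement, under the name of stabilization, for agents that are logic
programs and communicate by pushing their conclusions to each other. They showed
that honest agents can fail to stabilize, and that a finite system does
stabilize if it is IO-acyclic, that is, if no exchanged atom depends on a cycle
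of rules.

They wanted to know which algorithms can be implemented by stabilizing systems,
and they regretted that their conditions are strong. It is easy to write a
cyclic system that stabilizes. What matters to a designer is whether anything is
lost by forbidding cycles. If every stabilizing system could be replaced by an
acyclic one with similar resources, acyclicity would be a complete design rule.
Some measure of resources is needed here, since agents can always avoid cycles
by forwarding everything they sense, as link-state routers do. We count the
input atoms and call their number the \emph{width} of the system. The width is
the entire memory of the system apart from its current observations, and it
bounds the length of every message.

This paper answers the question for finite systems that maintain a Boolean
query. The answer depends on how the observations of the agents overlap. We
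describe the overlap by a hypergraph, the \emph{sensing pattern}, and prove the
following.
\begin{itemize}
\item If the pattern has a join tree, a stabilizing system of $p$ agents and
width $s\geq 1$ can be replaced by an IO-acyclic system of width $O(p^6s^2)$ for
the same query. We do not bound the size of its programs. The exponent of $s$ is
optimal for every such pattern in which no agent senses everything.
\item On every fixed pattern without a join tree, acyclicity can increase the
width exponentially. This happens for stabilizing systems whose programs have
size polynomial in the number of environment atoms and whose width is
logarithmic in that number.
\end{itemize}
No fixed pattern has a price strictly between quadratic and exponential. For a
network of routers, each of which senses the state of her own links, the
exponential case occurs exactly when the network contains a cycle.

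The proof starts by showing that the least width of a stabilizing system
measures the length of certificates for the answers, while the least width of an
acyclic system measures deterministic communication. For two agents these
quantities are related quadratically by a theorem of Aho, Ullman and Yannakakis
\cite{AUY}. Its usual proof needs all agents to know which certificates have
been eliminated, and this knowledge is unavailable when different agents share
different observations. We replace elimination by a reweighting process along
the join tree. For the converse we build queries from a system of quadratic
equations whose solutions are in very general position.

Section \ref{sec:prelim} recalls logic programs and join trees. Section
\ref{sec:form} gives examples, formalizes the problem and states the results.
Section \ref{sec:related} discusses related works and concludes. The longer
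proofs are in the appendices.

\section{Preliminaries: Logic Programs and Join Trees}\label{sec:prelim}

All logic programs in this paper are finite sets of ground clauses
$a\leftarrow L_1,\dots,L_m$, where $a$ is an atom and the $L_i$ are literals. We
write $head(P)$ for the set of heads of $P$, and identify a set of atoms with a
set of facts. The \emph{reduct} of $P$ by a set $M$ of atoms discards the
clauses that contain $\neg b$ for some $b\in M$, and erases the negative
literals from the others. If $M$ is the least model of this reduct, $M$ is a
\emph{stable model} of $P$ \cite{GL}.

The \emph{dependency graph} of $P$ has an edge from the head of each clause to
each atom of its body. If it has no cycle, $P$ is \emph{acyclic} and has a
unique stable model. A Boolean circuit can be written, with linear overhead, as
an acyclic program that has one clause
$a\leftarrow\neg b_1,\dots,\neg b_m$ $(m\geq0)$ for each gate $a$. We call this
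a \emph{NOR program}.

Let $\cP=(V_1,\dots,V_p)$ be a list of finite sets with union $V$. A \emph{join
tree} of $\cP$ is a tree on $\{1,\dots,p\}$ in which, for each $v\in V$, the set
$\{i : v\in V_i\}$ is connected. The \emph{primal graph} of $\cP$ has vertex set
$V$, and two vertices are adjacent if some $V_i$ contains both. We use the
following characterization of acyclic database schemes.

\begin{lemma}[\cite{BFMY}]\label{lem:bfmy}
$\cP$ has a join tree iff every clique of its primal graph is contained in some
$V_i$ and the primal graph has no chordless cycle of length at least $4$.
\end{lemma}

\section{Examples and Problem Formalization}\label{sec:form}

\begin{example}\label{ex:line}
Four routers are connected in a line
\[
A_1 \;\text{---}\; A_2 \;\text{---}\; A_3 \;\text{---}\; A_4 ,
\]
and each senses the state of her own links. There are $2^m$ addresses. The first
link blocks a set $x$ of at most $m$ addresses, and the last link blocks a set
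$y$ of at most $m$ addresses. Both sets change unpredictably. Router $A_1$ wants
to know whether some address is blocked on both links.

In an acyclic solution, $A_4$ pushes the whole of $y$ to $A_1$. This takes about
$m^2$ input atoms. We will see that no acyclic solution is substantially better,
and that a cyclic one needs only $O(m)$ input atoms.
\end{example}

\subsection{Multiagent Systems and Stabilization}

We use the model of \cite{DHT}, restricted to finite sets of atoms.

\begin{definition}
A \textbf{multiagent system} $\cA$ consists of agents $A_1,\dots,A_p$,
$p\geq2$, and an initial state. Agent $A_i$ has an acyclic program $IDB_i$, a
set $HBE_i$ of environment atoms that she senses, and a set $HIN_i$ of input
atoms. We require that
\begin{itemize}
\item $head(IDB_i)$, $HBE_i$ and $HIN_i$ are pairwise disjoint, and their union
$HB_i$ contains all atoms of $IDB_i$;
\item no environment atom is a head in any program, and an atom that is a head
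in two programs has the same clauses in both;
\item every input atom belongs to $head(IDB_j)\cup HBE_j$ for some $j$.
\end{itemize}
The \textbf{width} of $\cA$ is $\sum_i|HIN_i|$. Its \textbf{size} is the total
length of its programs.
\end{definition}

Let $E=\bigcup_i HBE_i$. An \emph{environment} is a set $e\subseteq E$. A
\emph{state} consists of an environment $e$ and input databases
$IN_i\subseteq HIN_i$. In this state, $M_i$ denotes the stable model of
$IDB_i\cup(e\cap HBE_i)\cup IN_i$. Put
\[
D(i,j)=HIN_i\cap(head(IDB_j)\cup HBE_j).
\]
An \emph{environment transition} replaces $e$ by any environment. If
$D(i,j)\neq\emptyset$, the \emph{communication transition} $j\leadsto i$
replaces $IN_i$ by $(IN_i\setminus D(i,j))\cup(D(i,j)\cap M_j)$. A \emph{run} is
an infinite sequence of transitions from the initial state in which the
environment is eventually constant and each communication transition occurs
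infinitely often.

The \emph{superagent} of $\cA$ has the program $IDB_\cA=\bigcup_i IDB_i$.

\begin{definition}
$\cA$ is \textbf{stabilizing} if in every run $\cR$ the models $M_i$ are
eventually constant, their final values agree on common atoms, and the union
$Conv(\cR)$ of these values is a stable model of $IDB_\cA\cup e$, where $e$ is
the final environment of $\cR$.

$\cA$ is \textbf{IO-acyclic} if no cycle of the dependency graph of $IDB_\cA$
can be reached from an input atom.
\end{definition}

\begin{lemma}[{\cite[Proposition 3.1 and Theorem 3.3]{DHT}}]\label{lem:dht}
If a finite system $\cA$ is IO-acyclic, then $IDB_\cA$ is acyclic and $\cA$ is
stabilizing.
\end{lemma}

\begin{example}\label{ex:latch}
Let $IDB_1=\{a\leftarrow\neg b\}$, $HIN_1=\{b\}$, $IDB_2=\{b\leftarrow\neg a\}$
and $HIN_2=\{a\}$. After the first message both agents have the model $\{a\}$,
or both have the model $\{b\}$, and nothing changes again. The system is
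stabilizing and is not IO-acyclic. Its cycle stores one bit.
\end{example}

\subsection{Sensing Patterns and Queries}

\begin{definition}
A \textbf{sensing pattern} is a list $\cP=(V_1,\dots,V_p)$ of finite sets,
$p\geq2$. The elements of $V=\bigcup_iV_i$ are called \textbf{regions}. A
\textbf{query over} $\cP$ consists of disjoint, possibly empty, finite sets of
atoms $E_v$ $(v\in V)$ and a function $f:2^E\to\{0,1\}$, where $E=\bigcup_vE_v$.

A system $\cA$ \textbf{maintains} $f$ if
\begin{itemize}
\item $HBE_i=\bigcup_{v\in V_i}E_v$ for each $i$,
\item $\cA$ is stabilizing, and
\item there is an atom $\goal\in head(IDB_1)$ such that, for every run $\cR$
with final environment $e$, $\goal\in Conv(\cR)$ iff $f(e)=1$.
\end{itemize}
\end{definition}

The pattern restricts sensing only. Any agent may send to any other. Every
system has a pattern, obtained by grouping the environment atoms according to
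the set of agents that sense them.

\begin{definition}
The \textbf{price of acyclicity} $\price_\cP(s)$ is the least number $s'$ such
that every query over $\cP$ that is maintained by a system of width at most $s$
is maintained by an IO-acyclic system of width at most $s'$.
\end{definition}

\subsection{Certificates and Protocols}

\begin{definition}
A \textbf{certificate scheme} for $f$ is a finite set of certificates, each with
a label $0$ or $1$, together with a test for each agent. Whether $A_i$
\emph{accepts} a certificate depends only on the certificate and on
$e\cap HBE_i$. A certificate is \emph{valid} in $e$ if all agents accept it. We
require that in every environment $e$ some certificate is valid, and that all
valid certificates have label $f(e)$.
\end{definition}

\begin{definition}
In a \textbf{protocol} for $f$ the environment $e$ is fixed and the agents write
bits on a common board. The contents of the board determine who writes next,
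when the protocol stops, and its output, which must be $f(e)$. A bit written by
$A_i$ depends only on the board and on $e\cap HBE_i$. The \textbf{cost} is the
largest number of bits written. A \textbf{randomized protocol} may also use
shared random bits, and may err with probability at most $1/3$ on each $e$.
\end{definition}

\begin{theorem}\label{theo:char}
Let $f$ be a query over a pattern with $p$ agents.
\begin{enumerate}
\item If a system of width $s$ maintains $f$, then $f$ has a scheme with at most
$2^s$ certificates of each label.
\item If $f$ has a scheme with $K\geq2$ certificates, then a system of width
$O(p\log K)$ maintains $f$ from every initial state. Its size is polynomial in
$p$, $\log K$ and the sizes of circuits for the tests and the labels.
\item If an IO-acyclic system of width $s$ maintains $f$, then $f$ has a
protocol of cost at most $s+1$.
\item If $f$ has a protocol of cost $c$, then an IO-acyclic system of width at
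most $p^2c$ maintains $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:char}.
\end{proof}

\begin{example}[Continuation of Example \ref{ex:line}]\label{ex:line2}
This query is Razborov's disjointness problem for small sets \cite{Razb,KN}. A
common address certifies that $x$ and $y$ meet. A set that contains $x$ and
avoids $y$ certifies that they are disjoint. A random set does this with
probability at least $4^{-m}$, and there are $2^{O(m^2)}$ pairs $(x,y)$. So some
fixed family of $O(m^24^m)$ sets serves all disjoint pairs. By Theorem
\ref{theo:char}, the query is maintained in width $O(m)$.

No agent senses both $x$ and $y$, so a protocol can be simulated by two parties
who hold $x$ and $y$. Its cost is then at least the logarithm of the rank of the
matrix $[x\cap y=\emptyset]$, see \cite{KN}. The rows
$\prod_{i\in x}(1-y_i)$ of this matrix span the same space as the rows
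$\prod_{i\in x}y_i$ of the nonsingular triangular matrix $[x\subseteq y]$. The
rank is therefore $2^{\Omega(m^2)}$, and IO-acyclic systems need width
$\Omega(m^2)$.
\end{example}

\subsection{The Price of Acyclicity}

The pattern in Example \ref{ex:line} has a join tree, namely the line itself. On
such patterns the loss is never worse than quadratic.

\begin{theorem}\label{theo:tree}
Let $\cP$ be a pattern with $p$ agents that has a join tree. If a query over
$\cP$ has a scheme with at most $2^{s_b}$ certificates of label $b$, where
$s_0,s_1$ are positive integers, then it has a protocol of cost
$O(p^3s_1(s_0+p))$. Consequently $\price_\cP(s)=O(p^6s^2)$ for $s\geq1$. The
implied constants are absolute.
\end{theorem}

\begin{proof}
See Appendix \ref{app:tree}.
\end{proof}

If we add a link between $A_4$ and $A_1$, the join tree disappears. The next
theorem shows that no polynomial bound survives.

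\begin{theorem}\label{theo:cycle}
Let $\cP$ be a pattern without a join tree. For every $k\geq4$ there is a query
$f_k$ over $\cP$, with $k^{O(1)}$ environment atoms, such that
\begin{enumerate}
\item $f_k$ has a scheme with $O(k)$ certificates, and is maintained from every
initial state by a system of width $O(\log k)$ and size $k^{O(1)}$;
\item every protocol for $f_k$ has cost $\Omega(k)$, and every IO-acyclic system
that maintains $f_k$, of whatever size, has width $\Omega(k)$;
\item every randomized protocol for $f_k$ has cost $\Omega(\sqrt k)$.
\end{enumerate}
The implied constants depend only on $\cP$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:cycle}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{theo:main}
For every fixed sensing pattern $\cP$, as $s\to\infty$,
\[
\price_\cP(s)=
\begin{cases}
O(1) & \text{if some agent senses every region,}\\
\Theta(s^2) & \text{if no agent does and $\cP$ has a join tree,}\\
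2^{\Theta(s)} & \text{if $\cP$ has no join tree.}
\end{cases}
\]
\end{theorem}

\begin{proof}
In the first case every query has a protocol of cost $1$, and Theorem
\ref{theo:char} applies.

In the second case the upper bound is Theorem \ref{theo:tree}. By Lemma
\ref{lem:bfmy}, $V$ is not a clique of the primal graph. So there are two
regions that no agent senses together. Put $x$ and $y$ of Example \ref{ex:line}
in these regions and leave the others empty. The argument of Example
\ref{ex:line2} gives the lower bound.

In the third case the lower bound follows from Theorem \ref{theo:cycle}. For the
upper bound, a query maintained in width $s$ has a scheme with at most $2^s$
certificates of label $1$. Each agent writes which of them she accepts. This is
a protocol of cost at most $p2^s$, and Theorem \ref{theo:char} turns it into an
IO-acyclic system.
\end{proof}

\begin{corollary}
Let the agents be the nodes of a fixed simple graph with at least two nodes.
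Suppose that each agent senses a private region and one region for each of her
links, and that regions may contain any finite number of atoms. Then the price
of acyclicity is $\Theta(s^2)$ if the graph is a forest, and $2^{\Theta(s)}$
otherwise.
\end{corollary}

\begin{proof}
No agent senses every region. A tree on the agents is a join tree iff it
contains every link of the graph.
\end{proof}

\section{Related Works and Conclusions}\label{sec:related}

The agents, the superagent and the notions of stabilization and IO-acyclicity
are due to Dung, Hanh and Thang \cite{DHT}. Recovery from every initial state is
Dijkstra's self-stabilization \cite{Dijk}. The idea that the memory of a system
that has come to rest is a certificate goes back to Dolev, Gouda and Schneider
\cite{DGS}. Blin, Fraigniaud and Patt-Shamir \cite{BFP} showed that silent
self-stabilizing algorithms and proof-labeling schemes need essentially the same
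space. Parts 1 and 2 of Theorem \ref{theo:char} adapt this correspondence to
agents that have no private memory and must converge to a stable model. Dolev et
al.\ \cite{DELSZ} study message length in a related stateless model. That
feedback can save gates in circuits was shown by Rivest \cite{Riv}.

The closest predecessor of Theorem \ref{theo:tree} is the two-party theorem of
Aho, Ullman and Yannakakis \cite{AUY}, whose tightness is Razborov's example
\cite{Razb}. Dolev and Feder \cite{DF} compare determinism and nondeterminism
for many parties with disjoint inputs. Our protocol uses multiplicative weights
\cite{AHK}, which were used in a two-party protocol for separating convex hulls
by Kane et al.\ \cite{KLMY}. The step that handles overlapping inputs is to keep
a distribution on each edge of the join tree, and to update it using only what
both ends of that edge observe.

The pattern in which each agent misses one region is the number-on-forehead
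model of Chandra, Furst and Lipton \cite{CFL}. Known separations in this model
include those between nondeterminism and co-nondeterminism \cite{BDPW,GS}, and
between randomness and nondeterminism \cite{BDPW,KLM}. They show that one of the
two answers has no short certificates. Theorem \ref{theo:cycle} needs a lower
bound when both answers have them. As a special case it gives, for any fixed
number $r\geq3$ of players, total functions on $L$ bits with nondeterministic
and co-nondeterministic complexity $O(\log L)$ and randomized complexity
$L^{\Omega(1)}$.

Several ingredients of that proof are borrowed. Parity contradictions on
expanders come from proof complexity \cite{Grig} and were used for communication
lower bounds in \cite{GP}. The way we lift a dual polynomial follows Sherstov
\cite{Sher}, and the use of Markov's inequality follows Nisan and Szegedy
\cite{NS}. Revealing a bit only where a condition holds is conditional
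disclosure of secrets \cite{GIKM}. A player who sees all instances but not the
address of the relevant one appears in P\u{a}tra\c{s}cu's multiphase problem
\cite{Pat}. Replacing a long table by a polynomial of low degree, and analyzing
characters by their rank, is in the spirit of the low-degree long code
\cite{BGHMRS,DG,KS}. Lemmas \ref{lem:quadrics} and \ref{lem:tight} are what
allow us to keep the degree equal to three, and hence the environment
polynomial.

Our conclusion is that, for finite systems and Boolean queries, acyclic programs
suffice up to a polynomial loss in width exactly when the sensing pattern is
itself acyclic. Three limits of this statement should be kept in mind. First,
the acyclic systems of Theorem \ref{theo:tree} may have very large programs.
Second, the cyclic systems of Theorem \ref{theo:cycle} save memory and message
length by reusing their atoms, and they may try all $O(k)$ certificates before
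they settle. We claim no saving in total traffic. Third, their superagents may
have several stable models, although all of them agree on $\goal$. We have not
determined the price for systems whose superagent has a unique stable model, or
for channels that delay messages.

\appendix

\section{Proof of Theorem \ref{theo:char}}\label{app:char}

\paragraph{Part 1.}
The certificates are the pairs $(I,b)$, with label $b$, where
$I=(IN_1,\dots,IN_p)$ occurs in some state reachable from the initial state.
There are at most $2^s$ of each label. In an environment $e$, agent $A_j$
computes $M_j$ from $e\cap HBE_j$ and $IN_j$. She accepts if
\[
D(i,j)\cap M_j=D(i,j)\cap IN_i\qquad\text{for all } i.
\]
Agent $A_1$ requires in addition that $\goal\in M_1$ iff $b=1$.

Take any run with final environment $e$. Since $IN_i=M_i\cap HIN_i$, its input
databases are eventually constant, and every communication transition still
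occurs afterwards. So their final value, together with $f(e)$, is valid in $e$.

Conversely let $(I,b)$ be valid in $e$. Reach a state with input databases $I$,
change the environment to $e$, and then repeat all communication transitions
forever. None of them changes the state. As the system maintains $f$, this run
shows that $b=f(e)$.

\paragraph{Part 2.}
Add certificates that nobody accepts until $K=2^m$, and identify the
certificates with the integers modulo $K$. The agents try them in turn. As in
Example \ref{ex:latch}, the current candidate is stored in a cycle between $A_1$
and $A_2$. The following tuples of atoms are computed by NOR programs.
\begin{itemize}
\item $A_1$ has the inputs $cur$ and $rep_2,\dots,rep_p$. She sets $ask=cur$,
and sets $\goal$ to the label of $cur$. She sets $next=cur+1$ if she rejects
$cur$ or some $rep_j$ equals $(cur,\mathrm{reject})$. Otherwise she sets
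$next=cur$.
\item Each $A_j$ with $j\geq2$ has the input $ask$. She sets $rep_j$ to the pair
consisting of $ask$ and her verdict on it.
\item $A_2$ also has the input $next$, and sets $cur=next$.
\end{itemize}
The width is $O(pm)$ and the size is as claimed.

Consider a run from any state. Let $x$ be the value of $cur$ stored by $A_1$,
and $y$ the value of $next$ stored by $A_2$. Once the environment has its final
value $e$ and every $A_j$ has sent to $A_1$, all stored reports are truthful
about $e$. After the next transition $1\leadsto2$, the following holds and is
preserved by all later transitions:
\[
y=x,\quad\text{or}\quad y=x+1\text{ and $x$ is not valid.}
\]
So $x$ changes only by moving from an invalid certificate to its successor.

Suppose that $x$ stayed at an invalid certificate forever. Then all stored
copies of $ask$ would become $x$, and afterwards all stored reports would
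concern $x$. From then on $A_1$ would compute $next=x+1$, so $y$ and then $x$
would become $x+1$. This is a contradiction. Hence $x$ reaches a valid
certificate and stays there. Eventually $y=x$, all copies of $ask$ equal $x$,
and all reports equal $(x,\mathrm{accept})$. The models $M_i$ are then constant
and agree on common atoms, and $\goal$ has the value $f(e)$.

Let $M$ be their union. All bodies are negative. So the reduct of
$IDB_\cA\cup e$ by $M$ consists of the facts $e$ and one fact for each gate that
has no input in $M$. Because $M\cap HB_i=M_i$, these facts are exactly $M$. Thus
$M$ is a stable model.

\paragraph{Part 3.}
By Lemma \ref{lem:dht}, $IDB_\cA\cup e$ is acyclic. Let $M$ be its stable model.
Every $e$ is the final environment of some run, so $\goal\in M$ iff $f(e)=1$. An
atom $a\in head(IDB_j)$ has the same clauses in $IDB_j$ as in $IDB_\cA$. By
induction along $IDB_j$, its value in $M$ is determined by $e\cap HBE_j$ and the
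values of those atoms of $HIN_j$ that are reachable from $a$.

Order the input atoms so that each comes after the others that are reachable
from it. In this order, an agent who senses or defines the atom writes its
value. Finally $A_1$ writes the value of $\goal$.

\paragraph{Part 4.}
For $1\leq t\leq c$, let the atom $m_{i,t}$ say that the $t$-th bit is written
by $A_i$ and equals $1$. It is a function of $e\cap HBE_i$ and the atoms
$m_{j,t'}$ with $t'<t$. Agent $A_i$ defines it by a NOR program, and it is an
input atom of the other agents. Agent $A_1$ computes $\goal$ from all these
atoms. The system is IO-acyclic and has width $p(p-1)c$. The unique stable model
of its superagent describes the execution of the protocol. By Lemma
\ref{lem:dht}, the system maintains $f$. \hfill$\square$

\section{Proof of Theorem \ref{theo:tree}}\label{app:tree}

Let $C^b$ be the set of certificates of label $b$. Root the join tree at agent
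$1$, and let $T_j$ be the subtree rooted at $j$. If $j$ has parent $i$, we call
the edge between them \emph{edge $j$} and put $\sigma_j=V_j\cap V_i$. Put
$\sigma_1=\emptyset$. By the definition of a join tree, a region sensed both
inside and outside $T_j$ belongs to $\sigma_j$.

Fix the actual environment $e$. For $c\in C^1$ and $c'\in C^0$, put
$\Gamma_j(c,c')=0$ if there is an environment that agrees with $e$ on the
regions of $\sigma_j$ and in which every agent of $T_j$ accepts both $c$ and
$c'$. Otherwise put $\Gamma_j(c,c')=1$. Both ends of edge $j$ know the matrix
$\Gamma_j$. Certificates with different labels are never valid in the same
environment, so $\Gamma_1$ is identically $1$.

\begin{lemma}\label{lem:glue}
If $A_i$ accepts both $c$ and $c'$ in $e$, then
\[
\Gamma_i(c,c')\leq\sum_{j\text{ child of }i}\Gamma_j(c,c').
\]
\end{lemma}

\begin{proof}
We may assume that the right side is $0$. For each child $j$ take an environment
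$e_j$ that witnesses $\Gamma_j(c,c')=0$. Let $e^*$ agree with $e_j$ on the
regions sensed in $T_j$, for each child $j$, and with $e$ elsewhere. If a region
is sensed in $T_j$ and also by $A_i$ or in another subtree, it lies in
$\sigma_j$, where $e_j$ agrees with $e$. So $e^*$ is well defined and agrees
with $e$ on $V_i\supseteq\sigma_i$. All agents of $T_i$ accept $c$ and $c'$ in
$e^*$. Hence $\Gamma_i(c,c')=0$.
\end{proof}

For a probability distribution $\mu$ on $C^1$ write
$\Gamma_j(\mu,c')=\sum_c\mu(c)\Gamma_j(c,c')$. Let $\varepsilon=1/(2p)$.

\paragraph{The protocol.}
First each agent says whether she accepts some member of $C^1$. If one of them
does not, the output is $0$. Otherwise the agents keep $2p-1$ distributions on
$C^1$.
\begin{itemize}
\item Agent $A_i$ keeps $\mu_i$. Initially it is uniform on the members of $C^1$
that she accepts.
\item The two ends of edge $j$ both keep $\lambda_j$. Initially it is uniform on
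$C^1$.
\end{itemize}
A \emph{complaint} of $A_i$ consists of an edge $j$ incident to $i$, a
certificate $c'\in C^0$ and a sign $\tau=\pm1$ such that
\[
\tau\bigl(\Gamma_j(\lambda_j,c')-\Gamma_j(\mu_i,c')\bigr)>\varepsilon .
\]
In each round every agent says whether she has a complaint. If nobody has one,
the output is $1$. Otherwise the first agent $A_i$ who has one writes
$(j,c',\tau)$. With $\phi(c)=\tau\Gamma_j(c,c')$, two distributions are updated:
\[
\mu_i(c)\ \text{ becomes }\
\frac{\mu_i(c)\exp(2\varepsilon\phi(c))}{\Ex_{\mu_i}\exp(2\varepsilon\phi)},
\qquad
\lambda_j(c)\ \text{ becomes }\
\frac{\lambda_j(c)\exp(-2\varepsilon\phi(c))}{\Ex_{\lambda_j}\exp(-2\varepsilon\phi)} .
\]
Both ends of edge $j$ can carry out the second update, since they know
$\Gamma_j$. After $8p^3s_1$ updates the protocol stops with output $0$.

A round costs $O(p+s_0)$ bits, so the cost is as claimed. Correctness follows
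from the next two lemmas.

\begin{lemma}
If $f(e)=0$, then in every round some agent has a complaint.
\end{lemma}

\begin{proof}
Let $c'\in C^0$ be valid, and suppose that nobody has a complaint. If $j$ is a
child of $i$, then $\Gamma_j(\mu_i,c')$ and $\Gamma_j(\mu_j,c')$ are both within
$\varepsilon$ of $\Gamma_j(\lambda_j,c')$. Agent $A_i$ accepts $c'$ and every
certificate in the support of $\mu_i$. Averaging Lemma \ref{lem:glue} gives
\[
\Gamma_i(\mu_i,c')\leq\sum_{j\text{ child of }i}\Gamma_j(\mu_i,c')
\leq\sum_{j\text{ child of }i}\bigl(\Gamma_j(\mu_j,c')+2\varepsilon\bigr).
\]
Sum over $i$. The terms $\Gamma_j(\mu_j,c')$ with $j\neq1$ cancel, and we get
$1=\Gamma_1(\mu_1,c')\leq2\varepsilon(p-1)<1$, a contradiction.
\end{proof}

\begin{lemma}
If $f(e)=1$, then the protocol outputs $1$.
\end{lemma}

\begin{proof}
Let $c\in C^1$ be valid. Every agent accepts $c$, so the rounds begin. The
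product
\[
\Pi=\prod_i\mu_i(c)\prod_j\lambda_j(c)
\]
is initially at least $2^{-2ps_1}$, and it never exceeds $1$. In an update the
two exponential factors at $c$ cancel, so $\Pi$ is divided by the product of the
two denominators. The values of $\phi$ lie in an interval of length $1$. By
Hoeffding's lemma, $\ln\Ex\exp(\eta\phi)\leq\eta\,\Ex\phi+\eta^2/8$ for every
real $\eta$. The logarithm of the product of the denominators is therefore at
most
\[
2\varepsilon\bigl(\Ex_{\mu_i}\phi-\Ex_{\lambda_j}\phi\bigr)+\varepsilon^2
<-\varepsilon^2 .
\]
So each update increases $\ln\Pi$ by more than $\varepsilon^2$. There are at
most $2ps_1\ln2/\varepsilon^2<8p^3s_1$ updates, and the protocol ends in a round
without complaints.
\end{proof}

Finally, let a system of width $s\geq1$ maintain $f$. Part 1 of Theorem
\ref{theo:char} allows $s_0=s_1=s$. The protocol then has cost $O(p^4s^2)$, and
part 4 gives an IO-acyclic system of width $O(p^6s^2)$. \hfill$\square$

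\section{Proof of Theorem \ref{theo:cycle}}\label{app:cycle}

The \emph{forehead pattern} of order $r$ has $r$ regions and $r$ agents, and
agent $i$ senses every region except region $i$. We first prove the theorem for
these patterns with $r\geq3$, and then transfer it to the others.

The idea is as follows. Two regions $x,y$ hold additive shares of exponentially
many instances of a two-party problem, encoded by polynomials. In each instance
a hidden bit is exposed at the violated equations of an unsatisfiable system, so
the bit always has a short certificate. The other regions select one instance.
An agent who sees both $x$ and $y$ can check that all instances are well formed,
but she does not know which one is selected.

Let $\F$ be the field with two elements. For a real function $G$ on a finite
vector space over $\F$ and a character $\chi$, let $\widehat G(\chi)=\Ex[G\chi]$.
The absolute values of the Fourier coefficients of the indicator $\one_U$ of an
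affine subspace $U$ sum to at most $1$. Hence
\begin{equation}\label{eq:affine}
\|\widehat{G\one_U}\|_\infty\leq\|\widehat G\|_\infty .
\end{equation}

\subsection{A Cover by Subcubes}

A \emph{subcube} of $\F^\kappa$ is a set
$H=\{a : a_i=c_{H,i}\text{ for }i\in I_H\}$.

\begin{lemma}\label{lem:cover}
There is a constant $\alpha\in(0,1]$ with the following property. For every
$k\geq4$ there are $\kappa=O(k)$, a family $\cH$ of $O(k)$ subcubes that covers
$\F^\kappa$ with $1\leq|I_H|=O(1)$, and real functions $\psi_1,\psi_2$ on
$\F^\kappa$, such that $\Ex|\psi_2|\leq2$ and both
$(\psi,d)=(\psi_1,\lfloor k/4\rfloor)$ and
$(\psi,d)=(\psi_2,\lfloor\sqrt k/2\rfloor)$ satisfy
\begin{equation}\label{eq:psi}
\Ex\psi=1,\qquad\|\psi\|_\infty\leq2^k,\qquad\|\widehat\psi\|_\infty\leq2,\qquad
\|\widehat{\psi\one_H}\|_\infty\leq2^{1-\alpha d}\quad(H\in\cH).
\end{equation}
\end{lemma}

\begin{proof}
Take a graph of bounded degree on $\{1,\dots,k\}$ in which, for every set $J$ of
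at most $k/2$ vertices, the set $\partial J$ of edges leaving $J$ has at least
$\alpha|J|$ elements. Such expanders exist for an absolute $\alpha$, see
\cite{HLW}. Give each edge $\gamma$ three coordinates
$a_{\gamma1},a_{\gamma2},a_{\gamma3}$, and for each vertex $j$ put
\[
\theta_j(a)=[j=1]+\sum_{\gamma\ni j}(a_{\gamma1}a_{\gamma2}+a_{\gamma3})\in\F .
\]
The $\theta_j(a)$ sum to $1$. The graph is connected and the edge values
$a_{\gamma1}a_{\gamma2}+a_{\gamma3}$ are independent uniform bits when $a$ is
uniform. So $\theta(a)$ is then uniform on the set $O\subseteq\F^k$ of vectors
of odd weight. For each $j$, split $\{a:\theta_j(a)=1\}$ into subcubes by fixing
all coordinates of the edges at $j$. These subcubes form the cover $\cH$.

Write $\chi_J(\theta)=(-1)^{\sum_{j\in J}\theta_j}$. Suppose that
$\Psi:O\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:Psi}
\|\Psi\|_\infty\leq2^k,\qquad|\Ex_O\Psi\chi_J|\leq2\ \text{ for all }J,\qquad
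\Ex_O\Psi\chi_J=1\ \text{ for }|J|\leq d .
\end{equation}
We claim that $\psi=\Psi\circ\theta$ satisfies (\ref{eq:psi}). The first two
conditions are immediate.

Choose one set $J$ with $|J|\leq k/2$ from each complementary pair. The
corresponding $\chi_J$ form an orthonormal basis of the functions on $O$, and
their cuts $\partial J$ are distinct. We have
\[
\chi_J(\theta(a))=\pm\prod_{\gamma\in\partial J}
(-1)^{a_{\gamma1}a_{\gamma2}+a_{\gamma3}} .
\]
The nonzero Fourier coefficients of this function have absolute value
$2^{-|\partial J|}$, and their characters involve exactly the edges of
$\partial J$. So different $J$ contribute to different coefficients, and every
$\Theta:O\to\mathbb{R}$ satisfies
\[
\|\widehat{\Theta\circ\theta}\|_\infty\leq
\max_{|J|\leq k/2}2^{-\alpha|J|}\,|\Ex_O\Theta\chi_J| .
\]
Taking $\Theta=\Psi$ gives the third condition. For
$\Theta=\Psi\cdot(1-\chi_{\{j\}})/2$, the number $|\Ex_O\Theta\chi_J|$ is at
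most $2$, and it is $0$ when $|J|<d$. So all Fourier coefficients of
$\psi\cdot[\theta_j=1]$ are at most $2^{1-\alpha d}$ in absolute value. The
fourth condition follows from (\ref{eq:affine}).

It remains to construct $\Psi$. For $d=\lfloor k/4\rfloor$ take
$\Psi_1=\sum_{|J|\leq d}\chi_J$. The average $\Ex_O\chi_J\chi_{J'}$ is $1$ if
$J=J'$, is $-1$ if $J$ and $J'$ are complementary, and is $0$ otherwise. This
gives (\ref{eq:Psi}).

For $d=\lfloor\sqrt k/2\rfloor$, let $P$ be a real polynomial of degree at most
$d$, and let $B$ be the maximum of $|P|$ on $[0,k]$. Markov's inequality for
polynomials gives $|P'|\leq2d^2B/k\leq B/2$ on $[0,k]$. Each point of this
interval is within distance $1$ of an odd integer $w\in[1,k]$. Hence
$|P(0)|\leq B\leq2\max_w|P(w)|$. By linear duality there are reals $\nu_w$ with
$\sum_w|\nu_w|\leq2$ and $P(0)=\sum_w\nu_wP(w)$ for all such $P$. On the vectors
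of weight $w$, let $\Psi_2$ equal $\nu_w$ divided by the probability of weight
$w$ in $O$. Then $\Ex_O|\Psi_2|\leq2$ and $\|\Psi_2\|_\infty\leq2^k$. The
average of $\chi_J$ over the vectors of weight $w$ is a polynomial in $w$ of
degree at most $|J|$ whose value at $0$ is $1$. This gives (\ref{eq:Psi}).
\end{proof}

\subsection{A System of Quadrics}

Let $S^i$ be the space of formal homogeneous polynomials of degree $i$ over $\F$
in $X_1,\dots,X_n$. For $z\in\F^n$ let $\delta_z$ denote evaluation at $z$. For
a subspace $\Lambda\subseteq\F^n$ let $\Lambda^\perp\subseteq S^1$ consist of
the linear forms that vanish on $\Lambda$. Given $Q_1,\dots,Q_N\in S^2$, put
\begin{align*}
Z&=\{z\in\F^n : X_1(z)=1\text{ and }Q_j(z)=0\text{ for all }j\},\\
M(\Lambda)&=\{\varphi\in(S^2)^* : \varphi(Q_j)=0\text{ for all }j,\text{ and }
\varphi(LS^1)=0\text{ for all }L\in\Lambda^\perp\}.
\end{align*}
Note that $M(\Lambda\cap\Lambda')=M(\Lambda)\cap M(\Lambda')$, and that
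$\delta_z\in M(\Lambda)$ for $z\in Z\cap\Lambda$.

\begin{lemma}\label{lem:quadrics}
For all positive integers $R$ and $r_0$ there are $n$, polynomial in $R$ and
$r_0$, and $Q_1,\dots,Q_N$ with $N\leq n$, such that $|Z|\geq2^R$ and
\begin{equation}\label{eq:sparse}
\dim M(\Lambda)\leq\dim\Lambda\qquad\text{whenever }\dim\Lambda\leq r_0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $m=R+5$, $n=(r_0^2+m+1)(r_0+1)$ and $N=n-m$. Choose the $Q_j$ independently
and uniformly.

The $2^{n-1}$ points with $X_1(z)=1$ give distinct nonzero functionals
$\delta_z$ on $S^2$. So the events $z\in Z$ are pairwise independent, and
$\Ex|Z|=2^{R+4}$. By Chebyshev's inequality, $|Z|<2^R$ has probability at most
$1/4$.

Condition (\ref{eq:sparse}) is trivial in dimension $0$. Let $1\leq t\leq r_0$.
There are at most $2^{tn}$ subspaces $\Lambda$ of dimension $t$. For each of
them, the functionals that vanish on $\Lambda^\perp S^1$ form a space of
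dimension $t(t+1)/2\leq t^2$. If (\ref{eq:sparse}) fails, some $t+1$ linearly
independent functionals from this space vanish on all $Q_j$. For a given choice
of them this has probability $2^{-N(t+1)}$. So failure in dimension $t$ has
probability at most
\[
2^{tn+t^2(t+1)-N(t+1)}=2^{-n+(t^2+m)(t+1)}\leq2^{-r_0-1}.
\]
These probabilities sum to at most $1/4$.
\end{proof}

Fix such quadrics. Call $\Lambda$ \emph{tight} if
$\dim M(\Lambda)\geq\dim\Lambda$. For example, the span $\langle z\rangle$ of a
point $z\in Z$ is tight.

\begin{lemma}\label{lem:tight}
Let $\Lambda_1,\dots,\Lambda_t$ be tight subspaces whose sum has dimension at
most $r_0$. A point of $Z$ that lies in their sum lies in one of them. In
particular, any set of at most $r_0$ points of $Z$ is linearly independent.
\end{lemma}

\begin{proof}
Let $\Lambda,\Lambda'$ be tight with $\dim(\Lambda+\Lambda')\leq r_0$. Applying
(\ref{eq:sparse}) to their intersection and to their sum gives
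\begin{align*}
\dim\bigl(M(\Lambda)+M(\Lambda')\bigr)
&=\dim M(\Lambda)+\dim M(\Lambda')-\dim M(\Lambda\cap\Lambda')\\
&\geq\dim(\Lambda+\Lambda')\geq\dim M(\Lambda+\Lambda').
\end{align*}
Since $M(\Lambda)+M(\Lambda')\subseteq M(\Lambda+\Lambda')$, these two spaces
are equal and $\Lambda+\Lambda'$ is tight.

Let $z\in Z\cap(\Lambda+\Lambda')$, and write $\delta_z=\varphi+\varphi'$ with
$\varphi\in M(\Lambda)$ and $\varphi'\in M(\Lambda')$. If $z$ lies in neither
subspace, choose $L\in\Lambda^\perp$ and $L'\in\Lambda'^\perp$ with
$L(z)=L'(z)=1$. Then $1=\delta_z(LL')=\varphi(LL')+\varphi'(LL')=0$, which is
impossible. The first claim follows by induction on $t$. For the second, apply
the first to the spans of single points.
\end{proof}

\subsection{The Query}

Fix $r\geq3$, and take $\kappa$ and $\cH$ from Lemma \ref{lem:cover}. Put
\[
h=r-2,\qquad q=2^h,\qquad R=(q+1)k,\qquad r_0=|\cH|R+q .
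\]
Take $n$, the $Q_j$ and $Z$ from Lemma \ref{lem:quadrics}. Let $T=(n+k)q+k$, and
let $\mathbb K$ be the field with $2^T$ elements, with a fixed basis over $\F$.

The $r$ regions hold the binary encodings of $x,y,o_1,\dots,o_h$. Here
$o_2,\dots,o_h\in\mathbb K$, and $o_1$ is a polynomial over $\mathbb K$ in $h-1$
variables, of degree at most one in each. If $h=1$, it is a constant. The
\emph{address} $z=\pi(o)\in\F^n$ consists of the first $n$ coordinates of
$o_1(o_2,\dots,o_h)$. The values $x$ and $y$ lie in the vector space
\[
W=(S^1)^\kappa\times(S^3)^{\cH}.
\]
We write its elements as $w=(u,t)$, with $u=(u_1,\dots,u_\kappa)$ and
$t=(t_H)_{H\in\cH}$. Altogether there are $k^{O(1)}$ environment atoms.

For $H\in\cH$ define the subspace
\[
N_H(u)=\sum_{i\in I_H}(u_i+c_{H,i}X_1)S^2+\sum_jQ_jS^1\ \subseteq\ S^3 .
\]
Call $(u,t)$ \emph{consistent} if some $\ell\in S^3$ satisfies
$t_H\in\ell+N_H(u)$ for all $H$. If $z\in Z$ and $u(z)\in H$, every member of
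$N_H(u)$ vanishes at $z$, so that
\begin{equation}\label{eq:reveal}
t_H(z)=\ell(z).
\end{equation}
Since $\cH$ is a cover, for $z\in Z$ the value $\ell(z)$ does not depend on the
choice of $\ell$. Define
\[
f(x,y,o)=
\begin{cases}
\ell(z)&\text{if $x+y$ is consistent and $z=\pi(o)\in Z$,}\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:scheme}
$f$ has a scheme with $O(k)$ certificates whose tests and labels have circuits
of size $k^{O(1)}$.
\end{lemma}

\begin{proof}
Two certificates of label $0$ say that $x+y$ is inconsistent and that
$z\notin Z$. They are tested by the agent who misses $o_1$ and by the agent who
misses $y$, respectively.

Every other certificate names some $H\in\cH$. For each of $x$ and $y$, it lists
the values at $z$ of the components indexed by $i\in I_H$ and of the component
indexed by $H$. We include only the lists in which the two values for each $i$
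sum to $c_{H,i}$. The label is the sum of the two values for $H$. The agent who
misses $y$ checks the values for $x$, and that $z\in Z$. The agent who misses
$x$ checks the values for $y$. The agent who misses $o_1$ checks that $x+y$ is
consistent, which is the solvability of a linear system. Agents with nothing to
check accept.

There are $O(1)$ certificates for each $H$. Since $\cH$ is a cover, some
certificate is valid. By (\ref{eq:reveal}), valid certificates have the right
label.
\end{proof}

\subsection{The Lower Bounds}

Let $(\psi,d)$ be either of the pairs in Lemma \ref{lem:cover}. Choose $u$ and
$\ell$ uniformly and independently. Given them, choose each $t_H$ independently
and uniformly from $\ell+N_H(u)$. Then $w=(u,t)$ is consistent. For $z\in\F^n$
put
\[
G_z=\psi(u(z))\,(-1)^{\ell(z)} .
\]

\begin{lemma}\label{lem:key}
For distinct points $z_1,\dots,z_q\in Z$ and every character $\chi$ of $W$,
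\[
\bigl|\Ex[\chi(w)\,G_{z_1}\cdots G_{z_q}]\bigr|\leq2^{-k}+2^{q-\alpha d}.
\]
\end{lemma}

\begin{proof}
Write $\chi(w)=\chi_0(u)(-1)^{\sum_H\xi_H(t_H)}$ with $\xi_H\in(S^3)^*$.
Averaging over $t_H$ gives $0$ unless $\xi_H$ vanishes on $N_H(u)$. Averaging
next over $\ell$ gives $0$ unless
\begin{equation}\label{eq:sum}
\sum_H\xi_H=\delta_{z_1}+\dots+\delta_{z_q}\qquad\text{on }S^3 .
\end{equation}
So we may assume (\ref{eq:sum}), and that $\xi_H(Q_jS^1)=0$ for all $H$ and $j$.
Define subspaces $\Lambda_H\subseteq\F^n$ by
\[
\Lambda_H^\perp=\{L\in S^1:\xi_H(LS^2)=0\},
\]
and let $U$ be the set of $u$ with $u_i+c_{H,i}X_1\in\Lambda_H^\perp$ for all
$H$ and all $i\in I_H$. This set is empty or an affine subspace. The expectation
in the lemma equals
\begin{equation}\label{eq:rest}
\Ex_u\bigl[\chi_0(u)\one_U(u)\,\psi(u(z_1))\cdots\psi(u(z_q))\bigr].
\end{equation}

\emph{Case 1: some $\Lambda_H$ has dimension at least $R$.} As $I_H$ is not
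empty, $U$ has density at most $2^{-R}$. So (\ref{eq:rest}) is at most
$2^{kq-R}=2^{-k}$ in absolute value.

\emph{Case 2: every $\Lambda_H$ has dimension less than $R$.} Consider the
linear map that sends $L\in S^1$ to the functional $P\mapsto\xi_H(LP)$ on $S^2$.
Its kernel is $\Lambda_H^\perp$, so its image has dimension $\dim\Lambda_H$.
Every functional in the image vanishes on the $Q_j$ and on
$\Lambda_H^\perp S^1$. Thus the image lies in $M(\Lambda_H)$, and $\Lambda_H$ is
tight.

The space
$\Lambda=\sum_H\Lambda_H+\langle z_2\rangle+\dots+\langle z_q\rangle$ has
dimension at most $r_0$. For $L\in\Lambda^\perp$, evaluating (\ref{eq:sum}) at
$LX_1^2$ gives $L(z_1)=0$. Hence $z_1\in\Lambda$. The point $z_1$ is nonzero and
differs from $z_2,\dots,z_q$. By Lemma \ref{lem:tight}, $z_1\in\Lambda_H$ for
some $H$. It follows that $u(z_1)\in H$ for every $u\in U$. So in
(\ref{eq:rest}) we may replace the product of the values of $\psi$ by
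\[
g(u)=(\psi\one_H)(u(z_1))\,\psi(u(z_2))\cdots\psi(u(z_q)).
\]
The points $z_1,\dots,z_q$ are linearly independent by Lemma \ref{lem:tight}, so
the linear map $u\mapsto(u(z_1),\dots,u(z_q))$ is onto. Each nonzero Fourier
coefficient of $g$ is therefore a product of one coefficient of $\psi\one_H$ and
$q-1$ coefficients of $\psi$. By (\ref{eq:psi}) it is at most $2^{q-\alpha d}$
in absolute value. By (\ref{eq:affine}), so is (\ref{eq:rest}).
\end{proof}

Now choose $x\in W$ and $o$ uniformly, independently of each other and of
$(\ell,w)$, and put $y=x+w$. Then $z=\pi(o)$ is uniform on $\F^n$. Let
\[
\Phi=\frac{2^n}{|Z|}\,\one_Z(z)\,G_z .
\]
For $z\in Z$ the vector $u(z)$ is uniform and $f=\ell(z)$. Hence
\begin{equation}\label{eq:corr}
\Ex[\Phi\,(-1)^f]=1,\qquad\Ex|\Phi|=\Ex|\psi| .
\end{equation}

In a protocol, the indicator that the final board has given contents is a
product of one $0/1$ function for each agent. It thus has the form
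\[
Y=a(x,o)\,b(y,o)\prod_{i=1}^hc_i(x,y,o),
\qquad\text{where $c_i$ does not depend on $o_i$.}
\]

\begin{lemma}\label{lem:disc}
Every such $Y$ satisfies
$|\Ex[\Phi Y]|^q\leq(h+q^2+1)2^{-k}+2^{q-\alpha d}$.
\end{lemma}

\begin{proof}
Let $o^0,o^1$ be independent copies of $o$. For $\omega\in\{0,1\}^h$ put
$o^\omega=(o_1^{\omega_1},\dots,o_h^{\omega_h})$ and $z^\omega=\pi(o^\omega)$.
We use the inequality of Babai, Nisan and Szegedy \cite{BNS}, which follows from
$h$ applications of the Cauchy--Schwarz inequality. It says that for a real
function $F$, and $0/1$ functions $c_i$ that do not depend on $o_i$,
\[
\Bigl|\Ex_o\Bigl[F(o)\prod_ic_i(o)\Bigr]\Bigr|^q
\leq\Ex_{o^0,o^1}\prod_\omega F(o^\omega).
\]
Apply it to $F=\Phi ab$ with $x,\ell,w$ fixed, and use Jensen's inequality. We
obtain
\[
|\Ex[\Phi Y]|^q\leq\Ex_{o^0,o^1}\Bigl[\,
\prod_\omega\frac{2^n\one_Z(z^\omega)}{|Z|}\cdot
\Ex_{x,\ell,w}\Bigl[A(x)B(x+w)\prod_\omega G_{z^\omega}\Bigr]\Bigr],
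\]
where $A(x)=\prod_\omega a(x,o^\omega)$ and $B(y)=\prod_\omega b(y,o^\omega)$.
We have
\[
\Ex_x[A(x)B(x+w)]=\sum_\chi\widehat A(\chi)\widehat B(\chi)\chi(w),
\]
and $\sum_\chi|\widehat A(\chi)\widehat B(\chi)|\leq1$ by the Cauchy--Schwarz
inequality and Parseval's identity. So if the $z^\omega$ are distinct points of
$Z$, the inner expectation obeys the bound of Lemma \ref{lem:key}. In all cases
it is at most $2^{kq}$ in absolute value.

With probability at most $h2^{-T}$ we have $o_i^0=o_i^1$ for some $i\geq2$. This
event contributes at most $h2^{-T}2^{(n+k)q}=h2^{-k}$. Now fix
$o_i^0\neq o_i^1$ for all $i\geq2$. By interpolation, each of the independent
polynomials $o_1^0,o_1^1$ takes independent uniform values on the grid
$\prod_{i\geq2}\{o_i^0,o_i^1\}$. So the $q$ points $z^\omega$ are independent
and uniform on $\F^n$, and the factors $2^n\one_Z(z^\omega)/|Z|$ turn the
expectation into an average over $Z^q$. The tuples with a repeated point
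contribute at most $q^22^{-R}2^{kq}=q^22^{-k}$. The others contribute at most
$2^{-k}+2^{q-\alpha d}$.
\end{proof}

Since $\alpha d\leq k$, Lemma \ref{lem:disc} gives
$|\Ex[\Phi Y]|=O(2^{-\alpha d/q})$. A protocol of cost $c$ has at most $2^c$
final boards. So whatever function $f'$ it computes,
\begin{equation}\label{eq:final}
|\Ex[\Phi\,(-1)^{f'}]|=O(2^{c-\alpha d/q}).
\end{equation}
For a protocol for $f$, take $\psi=\psi_1$. Then (\ref{eq:corr}) and
(\ref{eq:final}) give $c=\Omega(k)$.

For a randomized protocol, take $\psi=\psi_2$, and reduce the error to $1/8$ by
a constant number of repetitions. On each input, the average of $(-1)^{f'}$ over
the random bits is then within $1/4$ of $(-1)^f$. By (\ref{eq:corr}), the
average of $\Ex[\Phi(-1)^{f'}]$ over the random bits is at least
$1-\Ex|\psi_2|/4\geq1/2$. Now (\ref{eq:final}) gives $c=\Omega(\sqrt k)$.

\subsection{Arbitrary Patterns without a Join Tree}

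By Lemma \ref{lem:bfmy} there are two cases. In both, the regions that are not
mentioned are left empty, and agents with nothing to check accept.

\emph{Case 1: some clique of the primal graph lies in no $V_i$.} Take a minimal
such clique. It has $r\geq3$ regions, and we place in them the query for the
forehead pattern of order $r$. By minimality, for each of these regions some
agent senses the other $r-1$. These agents perform the tests of Lemma
\ref{lem:scheme}. On the other hand, every agent of $\cP$ misses one of the $r$
regions, so she can be simulated by a forehead agent. Both lower bounds
therefore carry over.

\emph{Case 2: the primal graph has a chordless cycle $v_1,\dots,v_t$ with
$t\geq4$.} Each pair of consecutive regions of the cycle is sensed by some
agent, and no agent senses more of the cycle than such a pair. Take the query
$f(x,y,o)$ for $r=3$. Put $x$ in $v_1$, $y$ in $v_2$, and a separate copy of $o$
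in each of $v_3,\dots,v_t$. The new query equals $f$ if the copies agree, and is
$0$ otherwise.

Agents who sense $\{v_1,v_2\}$, $\{v_2,v_3\}$ and $\{v_t,v_1\}$ perform the
tests of Lemma \ref{lem:scheme}. For $3\leq j<t$, an agent who senses
$\{v_j,v_{j+1}\}$ accepts those certificates iff her two copies agree. We add a
certificate of label $0$ that she accepts iff they differ. This is a scheme with
$O(k)$ certificates. When the copies agree, every agent sees at most two of
$x,y,o$. So both lower bounds carry over again.

In either case, the statements of Theorem \ref{theo:cycle} about multiagent
systems follow from parts 2 and 3 of Theorem \ref{theo:char}. \hfill$\square$

\end{document}
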